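# ADAPTIVE ESTIMATION BEYOND LIPSCHITZ REGULARITY IN FUNCTIONAL NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, at a fixed curve, the regression function of a real response on a covariate with values in a Hilbert space. Chagny and Roche (2016) proved a nonasymptotic adaptive risk bound for Hölder exponents $\beta\le1$. We prove such a bound for every $\beta>0$, with a noise that only has a finite variance. Up to $\beta=1$ the design is arbitrary. Beyond that, it must have independent log-concave coordinates in some unknown basis, as every Gaussian process does. No condition is put on the eigenvalues or on the regularity of the curve of estimation. The resulting rates are minimax for the usual infinite-dimensional designs. We also show that the integers are barriers to adaptation: it can be achieved without loss, uniformly over small Hölder constants, exactly on those intervals of exponents whose interior contains no integer.

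**Keywords:** Functional data analysis. Adaptive estimation. Local polynomials. Small ball probability. Log-concave measures.

**AMS Subject Classification:** 62G08; 62R10.

## 1. Introduction

### 1.1. Statistical model

Predicting a number from a curve is a basic task of functional data analysis. Its nonparametric formulation (Ferraty and Vieu, 2006) is
$$Y=m(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]\le\sigma^2, \tag{1}$$
where $X$ takes values in a separable infinite-dimensional Hilbert space $\mathbb H$, and $\sigma>0$ is known. We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and estimate $m(x_0)$ under quadratic loss. The law of $X$ is unknown. It enters the bounds through
$$\varphi(h)=\mathbb P(\|X-x_0\|\le h),\qquad \Psi(h)=1+\ln(1/\varphi(h)).$$

### 1.2. State of the art and motivation

Chagny and Roche (2016, Theorem 1) select the bandwidth of a kernel estimator from the data and bound its risk by
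$$c\min_{h\in\mathcal H_n}\Big\{h^{2\beta}+\sigma^2\frac{\ln n}{n\varphi(h)}\Big\}+\frac Cn. \tag{2}$$
They assume that $\beta\le1$, that the noise is independent of $X$ and satisfies Bernstein's moment condition, and that $\varphi(h)\ge C_0\ln n/n$ on the grid $\mathcal H_n$. Locally constant estimators in metric spaces are also studied by Kpotufe and Garg (2013), Meister (2016) and Chowdhury and Chaudhuri (2020). Ben-Hamou and Guyader (2023) treat heavy-tailed noise by the median of means, without adaptation. Mas (2012) gives minimax lower bounds.

Less is known for $\beta>1$. Berlinet et al. (2011) reach the order $h^4+1/(n\varphi(h))$ with a non-adaptive local linear estimator. They assume independent coordinates and a near-symmetry condition, which they check for Gaussian designs when $x_0$ is much smoother than the sample paths.

The closest work is that of Jirak et al. (2025), who fit local polynomials of any degree to the first $J$ coordinates in a given basis. They obtain polynomial rates for infinitely differentiable functions, with parameters chosen a priori. In their Theorem 3.1, both $h^{2\beta}$ and the truncation error are multiplied by a power of $J$. Since $J$ must grow, this does not give the order $h^{2\beta}$ at finite smoothness. Such a factor matters, because the optimal rate is often only a power of $\ln n$.

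### 1.3. Contribution and overview

Section 2 introduces local polynomial estimators whose bias carries no dimensional factor (Proposition 1). Section 3 selects their parameters from the data. The main result, Theorem 1, extends (2) to all $\beta>0$ and removes the three assumptions on the noise and the grid. For Brownian motion in $\mathbb L^2([0,1])$ and $x_0=0$, the bound (2) is at best of order $(\ln n)^{-1}$, whereas Theorem 1 gives the minimax rate $(\ln n)^{-\beta}$ for all $\beta$ with a single estimator. Theorem 2 gives the lower bounds. It also shows that a condition on the design is needed when $\beta>1$, and it exhibits the barriers at the integers. Proofs are in Section 4.

Several tools are borrowed. The selection rule is a variant of those of Lepski (1990) and Goldenshluger and Nemirovski (1997), and the use of blocks is the median-of-means device. Exponential tilting is classical in small ball problems (Lifshits, 1997). Lemma 3 uses a standard leave-one-out argument (see Mourtada and Rosasco, 2022). Identity (12) is of the type studied by Goldstein and Reinert (2005). The central new step is Lemma 4, a dimension-free bound for polynomial projections in terms of operator norms of derivatives.

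## 2. Error of an estimator with fixed degree and accuracy

From now on we translate the curves so that $x_0=0$. A polynomial of degree at most $k$ on $\mathbb H$ is a continuous function whose restriction to every finite-dimensional subspace is such a polynomial.

### 2.1. Assumptions

Derivatives are measured in the operator norm of multilinear forms. Let $\beta>0$, $\ell=\lceil\beta\rceil-1$ and $0<L\le C_m$.

**$(H_m)$** The function $m$ is $\ell$ times Fréchet differentiable, $\|D^lm(0)\|\le C_m$ for $0\le l\le\ell$, and
$$\|D^\ell m(x)-D^\ell m(x')\|\le L\|x-x'\|^{\beta-\ell},\qquad x,x'\in\mathbb H.$$
We call this class $\mathcal F(\beta,L)$.

**$(H_X)$** The variable $X$ is not constant, $\varphi(h)>0$ for all $h>0$, and in some orthonormal basis $(e_j)$ the coordinates of $X$ are independent with log-concave laws (Dirac masses allowed).

Assumption $(H_X)$ holds at every point of the support of any non-constant Gaussian process. It also allows uniform or Laplace scores. The estimators use none of $\beta$, $L$, $C_m$, $(e_j)$ or the laws of the coordinates.

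### 2.2. The collection of estimators

For each degree $k\ge0$ and target accuracy $\delta>0$, we define an estimate $\widehat m_{k,\delta}$ and a radius $\widehat h_{k,\delta}$. Put
$$B=\lceil200\ln n\rceil,\qquad r_\delta=(\delta\wedge1)/\ln n.$$
Ties are broken by a fixed ordering of the indices.

*Degree $0$.* Let $N=\lceil32\sigma^2/\delta^2\rceil$. Split the $NB$ observations with the smallest $\|X_i\|$ into $B$ blocks of size $N$. Then $\widehat m_{0,\delta}$ is the median of the block means of the responses, and $\widehat h_{0,\delta}$ is the largest of the $NB$ norms. If $NB>n$, or if this norm exceeds $12$, set $\widehat m_{0,\delta}=0$ and $\widehat h_{0,\delta}=\infty$.

*Degree $k\ge1$.* Draw standard exponential variables $E_1,\dots,E_n$, independent of each other and of the data. For each pair of integers $1\le D\le N$ with $M=(N+D)B<n$, proceed as follows.

1. Keep the $M$ observations with the smallest scores $\|X_i\|^2/E_i$. The median of their norms $\|X_i\|$ is the *radius* of the pair. Split them, in the order of their indices, into $B$ blocks of size $N+D$.

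2. In each block, let $V$ be the span of the first $D$ curves and $P_V$ the orthogonal projection onto $V$. Relabel the other observations $(X_i,Y_i)_{i\le N}$. Let $W\in\mathbb R^N$ be the vector of smallest Euclidean norm $|W|$ for which some probability measure $\pi$ on $\{v\in V:\|v\|\le r_\delta\}$ satisfies
$$\sum_{i=1}^NW_i\,g(P_VX_i)=\int g\,d\pi\quad\text{for all polynomials $g$ on $V$ of degree at most $k$}. \tag{3}$$
The feasible set is closed and convex, so $W$ is well defined when this set is not empty.

3. *Accept* the block if $W$ exists and
$$|W|\le\frac{\delta}{16\sigma}\wedge\frac1{(D+1)^{k}},\qquad \sum_{i=1}^N|W_i|(1+\|X_i\|)^k\|X_i-P_VX_i\|\le r_\delta. \tag{4}$$
The value of the block is $\sum_iW_iY_i$ if it is accepted, and $0$ otherwise.

A pair is *admissible* if its radius is at most $12$ and at least $3B/4$ of its blocks are accepted. Take the admissible pair with the smallest radius. Then $\widehat h_{k,\delta}$ is this radius and $\widehat m_{k,\delta}$ is the median of its block values. If no pair is admissible, set $\widehat m_{k,\delta}=0$ and $\widehat h_{k,\delta}=\infty$.

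Taking $\pi$ to be the Dirac mass at $0$ in (3) would give the usual local polynomial weights. The freedom in $\pi$ lets us bound $\sqrt N|W|$ independently of $\dim V$.

### 2.3. Upper bound for the error

Set $G_0=1$ and, for $k\ge1$,
$$G_k(\delta)=\Psi\big(r_\delta^2/\Psi(r_\delta)^k\big)^{4k}.$$
This function is nonincreasing in $\delta$ and involves only logarithms of small ball probabilities. Let $b_k(h)=Lh^\beta$ if $\beta\le k+1$, and $b_k(h)=h^{k+1}$ otherwise.

**Proposition 1.** *Assume $(H_m)$, let $0\le k\le\beta$, and assume $(H_X)$ if $k\ge1$. There is a constant $C$, depending only on $\lceil\beta\rceil$, $C_m$ and $\sigma$, such that for all $\delta>0$ and $h\in(0,1]$ the following statements hold with probability at least $1-Cn^{-4}$.*

*(i) If $\widehat h_{k,\delta}<\infty$, then*
$$|\widehat m_{k,\delta}-m(0)|\le\frac\delta2+\frac{C\delta}{\ln n}+Cb_k(\widehat h_{k,\delta}).$$

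*(ii) If $n\varphi(h)\ge C\,G_k(\delta)\ln n/(\delta\wedge1)^2$, then $\widehat h_{k,\delta}\le12h$.*

## 3. Adaptive estimation

### 3.1. Selection of the accuracy and of the degree

Let $J_n=\lceil\log_2n\rceil$, and define the *levels* $\delta_j=2^{J_n-j}$ for $0\le j\le2J_n$. Given degrees $k_1,\dots,k_{2J_n}$, set $\theta_0=0$ and
$$\theta_j=\text{the point of }[\theta_{j-1}-\delta_{j-1},\,\theta_{j-1}+\delta_{j-1}]\text{ closest to }\widehat m_{k_j,\delta_j}. \tag{5}$$
The final estimate is $\theta_{2J_n}$. We call it $\widehat m^{(k)}$ when all the $k_j$ equal $k$. We call it $\widehat m$ when
$$k_j=\min\Big\{0\le k\le n:\ \widehat h_{k,\delta_j}\le1,\ \ \widehat h_{k,\delta_j}^{\,k+1}\ln\big(e/\widehat h_{k,\delta_j}\big)\le\delta_j\Big\}, \tag{6}$$
with $k_j=0$ if $\delta_j>1$ or if the set is empty. The product in (6) is read as $0$ when the radius is $0$.

### 3.2. Theoretical results

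**Theorem 1.** *Assume (1) and $(H_m)$.*

*(a) Let $k\ge0$ and $k\le\beta\le k+1$, and assume $(H_X)$ if $k\ge1$. Then*
$$\mathbb E\big[(\widehat m^{(k)}-m(0))^2\big]\le C\inf_{0<h\le1}\Big\{L^2h^{2\beta}+G_k(Lh^\beta)\frac{\ln n}{n\varphi(h)}\Big\}, \tag{7}$$
*where $C$ depends only on $k$, $C_m$ and $\sigma$.*

*(b) Let $\beta>0$ be arbitrary, and assume $(H_X)$ if $\beta\ge1$. Then*
$$\mathbb E\big[(\widehat m-m(0))^2\big]\le C\inf_{0<h\le1}\Big\{h^{2\beta}+G_{\lfloor\beta\rfloor}(h^\beta)\frac{\ln n}{n\varphi(h)}\Big\}, \tag{8}$$
*where $C$ depends only on $\beta$, $C_m$ and $\sigma$.*

The constants do not depend on the law of $X$. Since $G_0=1$, part (a) with $k=0$ gives the bound (2) for every design and every $\beta\le1$, under the sole noise condition (1). In this comparison the largest bandwidth is the unit of length, and our $C_m$ also bounds $|m(0)|$.

*Remark 1.* Averaging over the $E_i$ removes the randomisation without increasing the risk. We have not optimised the numerical constants or the exponent in $G_k$, and we make no claim about practical performance.

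### 3.3. Rates of convergence

Let $\mathcal R_n(\beta,L)$ be the minimax quadratic risk at $0$ over $\mathcal F(\beta,L)$, when the law of $X$ is known and the noise is $\mathcal N(0,\sigma^2)$, independent of $X$. We consider three regimes modelled on those of Chagny and Roche (2016). In the first two, $h$ ranges over $(0,1]$.

- $H_{X,L}$: $\Psi(h)\asymp h^{-\alpha}$, with $\alpha>0$.
- $H_{X,M}$: $\Psi(h)=c_2\ln^\alpha(1/h)+O(1+\ln(1/h))$, with $\alpha>1$ and $c_2>0$.
- $H_{X,F}$: exactly $d<\infty$ coordinates of $X$ are not constant, and $0$ lies in the relative interior of the support.

**Proposition 2.** *Assume $(H_X)$, and fix $\beta>0$ and $L$. Let $\mathcal U_n$ be the maximal risk of $\widehat m$ over $\mathcal F(\beta,L)$ and over all noises satisfying (1).*

- *Under $H_{X,L}$, $\ \mathcal U_n\asymp\mathcal R_n(\beta,L)\asymp(\ln n)^{-2\beta/\alpha}$.*
- *Under $H_{X,M}$, let $u_n=(\ln n/c_2)^{1/\alpha}$. Both $\mathcal U_n$ and $\mathcal R_n(\beta,L)$ equal $\exp\{-2\beta u_n+O(1+u_n^{2-\alpha})\}$. In particular they have the same order if $\alpha\ge2$.*
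- *Under $H_{X,F}$, $\ \mathcal U_n\le C(\ln n/n)^{2\beta/(2\beta+d)}$.*

*Moreover, under $H_{X,L}$ and for every $a>0$, the estimator $\widehat m^{(k)}$ attains the order $\mathcal R_n(\beta,L)\asymp L^2(\ln n)^{-2\beta/\alpha}$ uniformly over $k\le\beta\le k+1$ and $(\ln n)^{-a}\le L\le C_m$.*

### 3.4. Lower bounds

Put $R_n(\beta,L)=\inf_{0<h\le1}\{L^2h^{2\beta}+1/(n\varphi(h))\}$.

**Theorem 2.** *Let the noise be $\mathcal N(0,\sigma^2)$, independent of $X$.*

*(a) For every design, $\mathcal R_n(\beta,L)\ge c\,(L^2\wedge R_n(\beta,L))$, where $c>0$ depends only on $\lceil\beta\rceil$ and $\sigma$.*

*(b) For every design there is another one, with the same function $\varphi$, for which $\mathcal R_n(\beta,L)\ge c\,(1\wedge R_n(1,1))$ for all $\beta>1$, $L$ and $n$. Here $c>0$ depends only on $C_m$ and $\sigma$.*

*(c) Let $0<\beta_0<j<\beta_1$ with $j$ an integer, and let $\alpha>2\beta_0/(j-\beta_0)$. There are a Gaussian design satisfying $H_{X,L}$, constants $a,c>0$ and a sequence $L_n\asymp(\ln n)^{-a}$ such that, for large $n$, every estimator $T$ satisfies*
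$$\max_{i=0,1}\ \sup_{m\in\mathcal F(\beta_i,L_n)}\frac{\mathbb E[(T-m(0))^2]}{L_n^2(\ln n)^{-2\beta_i/\alpha}}\ge c\,(\ln n)^{j-\beta_0-2\beta_0/\alpha}.$$

Part (a) is the usual two-point bound, as in Mas (2012). Part (b) shows that no assumption on $\varphi$ alone allows one to profit from smoothness beyond $\beta=1$.

Part (c) explains why $L^2$ appears in (7) but not in (8). Together with Proposition 2, it gives an exact criterion. *Rate-minimax estimation, uniformly over $\beta\in[\beta_0,\beta_1]$ and $L\in[(\ln n)^{-a},C_m]$, is possible for every $a>0$ and every design satisfying $(H_X)$ and $H_{X,L}$ if and only if $(\beta_0,\beta_1)$ contains no integer.* This contrasts with regular finite-dimensional designs, where one local polynomial of high degree serves all lower exponents.

*Remark 2.* For $\beta>1$, the factor $G_{\lfloor\beta\rfloor}$ cannot be deleted from (8) if the constant is to be free of the design. Take $X=(h+\zeta/\sqrt n)e_1$, with $\zeta$ standard Gaussian and $h=n^{-1/(2\beta)}$. Then $\varphi(2h)\ge1/2$, so the bound would be $O(\ln n/n)$. But the functions $0$ and $c(h-\langle x,e_1\rangle)$ give sample laws at bounded Kullback divergence, so the minimax risk is at least of order $h^2=n^{-1/\beta}$.

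## 4. Proofs

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\lceil\beta\rceil$, $C_m$ and $\sigma$.

### 4.1. Preliminary results

#### 4.1.1. Deviation inequalities

By the inequalities of Hoeffding and Chernoff, each of the following has probability at most $e^{-B/32}\le n^{-6}$ when $M\ge B$.

- (D1) Among $B$ independent events of probability at most $1/8$, at least $B/4$ occur.
- (D2) Among $M$ independent events of probability at most $1/4$, at least $M/2$ occur.
- (D3) A binomial variable with mean at least $2M$ is at most $M$.

#### 4.1.2. The local laws

Assume $(H_X)$. For $s>0$, put
$$Z(s)=\mathbb E\,e^{-s\|X\|^2},\qquad \nu(dx)=\frac{e^{-s\|x\|^2}}{Z(s)}\,\mathbb P_X(dx),\qquad \rho^2=\int\|x\|^2d\nu,$$
and write $\|\cdot\|_q$ for the norm of $L^q(\nu)$. Under $\nu$ the coordinates are still independent and log-concave, and $\|x\|$ has moments of all orders. Two nonincreasing functions of $\|X\|$ are nonnegatively correlated, so
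$$\nu(\|x\|\le t)\ge\varphi(t)\ge e^{-\Psi(t)},\qquad t>0. \tag{9}$$

**Lemma 1** (Carbery and Wright, 2001, Theorems 7 and 8). *There is a universal constant $c_0$ such that, for every polynomial $g$ of degree at most $k$, where $k\ge1$, and all $q\ge1$ and $t>0$,*
$$\|g\|_q\le(c_0q)^k\|g\|_1,\qquad \nu(|g|<t\|g\|_1)\le c_0kt^{1/k}.$$

The cited theorems hold for all log-concave probability measures in finite dimension. To pass to $\nu$, replace all but finitely many coordinates by their means and take the limit. The convergence holds almost surely and, by domination, in every $L^q$.

**Lemma 2.** *If $Z(s)\le\varphi(h)/e$, then $\rho\le6h$.*

*Proof.* Markov's inequality gives $\varphi(t)\le e^{st^2}Z(s)$ for all $t$. Taking $t=h$ and $t=2h$ yields $sh^2\ge1$ and $\varphi(2h)\le e^{4sh^2}\varphi(h)$.

The function $\ln\varphi$ is concave. Indeed, $\varphi$ is the limit of the small ball functions of the finite-dimensional marginals, and these are log-concave by Prékopa (1973). Hence $\varphi((j+1)h)\le e^{4jsh^2}\varphi(h)$ for $j\ge1$. Using $Z(s)\ge e^{-sh^2}\varphi(h)$, we get for $j\ge5$
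$$\nu\big(jh<\|x\|\le(j+1)h\big)\le e^{-sh^2(j^2-4j-1)}\le e^{-(j^2-4j-1)}.$$
Thus $\rho^2\le25h^2+h^2\sum_{j\ge5}(j+1)^2e^{-(j^2-4j-1)}\le36h^2$. ∎

**Lemma 3.** *There is a universal constant $C_1$ with the following property. If $t>0$ and $V$ is spanned by $D\ge C_1\Psi(t)$ independent draws from $\nu$, then $\int\|x-P_Vx\|^2d\nu\le C_1t^2$ with probability at least $0.99$.*

*Proof.* Let $x_j=\langle x,e_j\rangle$ and $v_j=\int x_j^2d\nu$. Lemma 1 and the Paley–Zygmund inequality bound $\nu(x_j^2\ge v_j/2)$ from below by a universal constant. Therefore $\int e^{-zx_j^2}d\nu\le e^{-c(1\wedge zv_j)}$ for all $z>0$, with $c$ universal.

Take $z=\Psi(t)/t^2$. By (9), $\int e^{-z\|x\|^2}d\nu\ge e^{-2\Psi(t)}$. Independence then gives $\sum_j(1\wedge zv_j)\le\kappa\Psi(t)$ with $\kappa$ universal. So $S=\mathrm{span}\{e_j:zv_j>1\}$ satisfies
$$\dim S\le\kappa\Psi(t),\qquad\int\|x-P_Sx\|^2d\nu\le\kappa t^2. \tag{10}$$

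Let $K$ be a large constant, $\eta=K\kappa t^2$ and $D\ge K\kappa\Psi(t)$. Draw $X_1,\dots,X_{D+1}$ from $\nu$, the first $D$ of them spanning $V$. Put $A=\sum_{i\le D+1}X_i\otimes X_i$ and $l_i=\langle(A+\eta)^{-1}X_i,X_i\rangle$. Separating the $\dim S$ largest eigenvalues of $A$ from the others gives
$$\sum_il_i=\mathrm{tr}\big(A(A+\eta)^{-1}\big)\le\dim S+\eta^{-1}\sum_i\|X_i-P_SX_i\|^2.$$
By exchangeability, $\mathbb El_{D+1}\le2/K$.

Let $A'=\sum_{i\le D}X_i\otimes X_i$ and $g(x)=\|x-P_Vx\|^2$. The Sherman–Morrison formula gives
$$g(X_{D+1})\le\eta\langle(A'+\eta)^{-1}X_{D+1},X_{D+1}\rangle=\frac{\eta\,l_{D+1}}{1-l_{D+1}}.$$
Hence $\mathbb P(g(X_{D+1})>\eta)\le4/K$, and $\nu(g>\eta)\le400/K$ with probability at least $0.99$. On that event, $\|g\|_1\le\eta+20K^{-1/2}\|g\|_2$. By Lemma 1, this implies $\|g\|_1\le2\eta$ for a universal choice of $K$. ∎

### 4.2. Proof of Proposition 1

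**Degree $0$.** Condition on the design. By Chebyshev's inequality, the mean of the noise in a block exceeds $\delta/2$ in absolute value with probability at most $1/8$. Also $|m(x)-m(0)|\le Cb_0(\|x\|)$ for $\|x\|\le12$. So (i) follows from (D1). Under the condition of (ii) we have $n\varphi(h)\ge2NB$, and (D3) gives $\widehat h_{0,\delta}\le h$.

**Degree $k\ge1$.** By enlarging $C$, we may suppose that $n$ exceeds any given constant. We rely on the following lemma, proved in Section 4.6.

**Lemma 4.** *Assume $(H_m)$ and $(H_X)$, with $1\le k\le\beta$ and $\rho\le96c_0$. There is a polynomial $p$ of degree at most $k$ such that $u=m-p$ is orthogonal in $L^2(\nu)$ to all polynomials of degree at most $k$, and*
$$|u(0)|+\|u\|_4\le Cb_k(\rho),\qquad |p(x)-p(x')|\le C(1+\|x\|\vee\|x'\|)^k\|x-x'\|.$$

• **Step 1. Law of the retained sample.** Fix $(N,D)$, and let $1/s$ be the $(M+1)$-th smallest score. The scores have a continuous law, whose distribution function at $1/s$ equals $Z(s)$. Thus $Z(s)$ is the $(M+1)$-th order statistic of $n$ uniform variables. Given $s$, the retained observations are i.i.d., their covariates have law $\nu$, and they satisfy (1). We argue conditionally on $s$.

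Markov's inequality gives $\nu(\|x\|>2\rho)\le1/4$, and Lemma 1 gives $\nu(\|x\|<\rho/(8c_0))\le1/4$. By (D2), the radius of the pair lies in $[\rho/(8c_0),2\rho]$, except with probability $2n^{-6}$.

In one block, condition also on $V$. Let $\mathcal P_V$ be the space of polynomials of degree at most $k$ in $P_Vx$. Its dimension is at most $Q=(D+1)^k$. Let $\Phi$ be an orthonormal basis of $\mathcal P_V$ in $L^2(\nu)$, and let $\widehat\Gamma=N^{-1}\sum_i\Phi(X_i)\Phi(X_i)^\top$. Lemma 1 bounds the fourth moments of the basis functions, so $\mathbb E\|\widehat\Gamma-I\|_{HS}^2\le CQ^2/N$. Consequently, for some constant $C_2$,
$$N\ge C_2Q^2\quad\Longrightarrow\quad\mathbb P(\widehat\Gamma\ge I/2)\ge0.99. \tag{11}$$

• **Step 2. Proof of (i).** Suppose that $\rho\le96c_0$. In an accepted block, (3) gives
$$\sum_iW_iY_i-m(0)=\sum_iW_i\varepsilon_i+\sum_iW_iu(X_i)+\sum_iW_i\big(p(X_i)-p(P_VX_i)\big)+\int(p-p(0))\,d\pi-u(0).$$
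By Lemma 4 and (4), the last three terms are bounded in absolute value by $Cr_\delta+Cb_k(\rho)$. The weights and the acceptance depend only on the covariates of the block. So the probability that the block is accepted and $|\sum_iW_i\varepsilon_i|>\delta/2$ is at most $1/64$.

For the second term, let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\{(g(X_i))_i:g\in\mathcal P_V\}$, and let $\mathbf u=(u(X_i))_i$. Applying $\Pi$ to $W$ preserves (3), so $W=\Pi W$ by minimality. Hence $|\sum_iW_iu(X_i)|\le|\Pi\mathbf u|/Q$. There are two cases.

- If $N<C_2Q^2$, then $\mathbb E|\Pi\mathbf u|^2\le N\|u\|_2^2\le C_2Q^2\|u\|_4^2$.
- Otherwise, on the event in (11), $|\Pi\mathbf u|^2\le2N^{-1}|\sum_i\Phi(X_i)u(X_i)|^2$. The summands are centred by Lemma 4, so the right-hand side has expectation at most $CQ\|u\|_4^2$.

In both cases $|\Pi\mathbf u|/Q\le Cb_k(\rho)$ with probability at least $0.98$.

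A block is therefore accepted with an error larger than $\delta/2+Cr_\delta+Cb_k(\rho)$ with probability at most $1/8$. By (D1), except with probability $n^{-6}$, there are fewer than $B/4$ such blocks. If the pair is admissible, more than half of its block values then obey the error bound, and so does their median.

Take a union bound over the at most $n^2$ pairs. By Step 1, the selected pair has $\rho\le8c_0\widehat h_{k,\delta}\le96c_0$, and so $b_k(\rho)\le Cb_k(\widehat h_{k,\delta})$. This proves (i).

• **Step 3. Proof of (ii).** Write $r=r_\delta$ and $t=r^2/\Psi(r)^k\le r$. With $C_3$ a large constant, take
$$D=\lceil C_1\Psi(t)\rceil,\qquad N=\lceil C_3\Psi(t)^{4k}/(\delta\wedge1)^2\rceil.$$
The condition in (ii) ensures that $n\varphi(h)/e\ge2M$. By (D3), $Z(s)\le\varphi(h)/e$ except with probability $n^{-6}$. Then $\rho\le6h$ by Lemma 2, and the radius is at most $12h$ by Step 1. In view of (D1), it remains to show that each block is accepted with probability at least $7/8$.

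Let $\pi$ be the image under $P_V$ of $\nu(\,\cdot\mid\|x\|\le r)$. Apply Hölder's inequality with $q=\Psi(r)$, then (9) and Lemma 1. For all $g\in\mathcal P_V$,
$$\Big|\int g\,d\pi\Big|\le\nu(\|x\|\le r)^{-1/q}\|g\|_q\le e\,(c_0\Psi(r))^k\|g\|_2.$$
On the event in (11), $\|g\|_2^2\le2N^{-1}\sum_ig(X_i)^2$. The Riesz representation theorem then provides a solution of (3), and the minimal one satisfies
$$|W|\le C\Psi(r)^k/\sqrt N.$$
For $C_3$ large, this is the first condition in (4).

On the event of Lemma 3, the Cauchy–Schwarz inequality and Lemma 1 give $\int(1+\|x\|)^{2k}\|x-P_Vx\|^2d\nu\le Ct^2$. By the Cauchy–Schwarz and Markov inequalities, outside a further event of probability $0.01$, the sum in (4) is at most $C\Psi(r)^kt=Cr^2$. This is at most $r$ for large $n$, since $r\le1/\ln n$. The block is thus accepted with probability at least $0.97$. ∎

### 4.3. Proof of Theorem 1

By (5), the estimate is bounded in absolute value by $2\delta_0\le4n$. The infima in (7) and (8) are at least $1/n$. We may therefore suppose that $n$ is large, and discard an event of probability $Cn^{-3}$. Fix $h\in(0,1]$ and work on the event where Proposition 1 holds at all levels and all degrees $k\le\beta$. For large $n$, the term $C\delta/\ln n$ in (i) is at most $\delta/4$.

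• **Step 1. The recursion.** Call a level $\delta_j$, $j\ge1$, *valid* if $|\widehat m_{k_j,\delta_j}-m(0)|\le\delta_j$. Suppose that $1/n\le\delta^*\le n$ and that all levels $\delta_j\ge\delta^*$ are valid.

We have $|\theta_0-m(0)|\le C_m\le\delta_0$. If $|\theta_{j-1}-m(0)|\le\delta_{j-1}$, the interval in (5) contains $m(0)$, so projecting onto it does not increase the error. By induction, $|\theta_j-m(0)|\le\delta_j$ at the last level with $\delta_j\ge\delta^*$. The later moves add up to at most $2\delta_j$. The final error is thus at most $3\delta_j\le6\delta^*$.

All levels above a large constant are valid. Indeed, at these levels $k_j\le\beta$, and either (i) applies with a radius at most $12$, or the estimate is $0$. So the final error is always at most $C$ on our event. This proves the bound whenever the expression in braces exceeds a fixed positive constant.

• **Step 2. Fixed degree.** Let $\delta^*$ be $A$ times the square root of the expression in braces in (7), with $A$ large. By Step 1 we may assume $\delta^*\le1$. For $\delta\ge\delta^*$ we have $G_k(\delta)\le G_k(Lh^\beta)$, so (ii) gives $\widehat h_{k,\delta}\le12h$. By (i), the error at level $\delta$ is at most $3\delta/4+CL(12h)^\beta\le\delta$. Step 1 yields (7).

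• **Step 3. Selected degree.** Constants may now depend on $\beta$. Define $\delta^*$ in the same way from (8). We may assume that $\delta^*\le1$ and that $h\le h_0$, for a small constant $h_0\le1/12$. Let $\delta_j\ge\delta^*$. By (ii), $\widehat h_{k,\delta_j}\le12h$ for every $k\le\lfloor\beta\rfloor$.

If $\delta_j>1$, then $k_j=0$, and the level is valid by (i) when $h_0$ is small.

Suppose that $\delta_j\le1$. The function $x^{k+1}\ln(e/x)$ increases on $(0,1]$, and $\lfloor\beta\rfloor+1>\beta$. So for $A$ large,
$$(12h)^{\lfloor\beta\rfloor+1}\ln\frac e{12h}\le Ah^\beta\le\delta_j,$$
and the set in (6) contains $\lfloor\beta\rfloor$. Hence $k_j\le\lfloor\beta\rfloor$ and (i) applies. If $\beta\le k_j+1$, the last term in (i) is at most $Ch^\beta$. Otherwise, by (6), it is at most $C\delta_j/\ln(e/(12h_0))$. Both are at most $\delta_j/4$ for $A$ large and $h_0$ small. The level is valid, and Step 1 yields (8). ∎

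### 4.4. Proof of Theorem 2

We use Le Cam's bound (Tsybakov, 2009, Theorem 2.2). Suppose that the sample laws under $m_0$ and $m_1$ have Kullback divergence at most $K$, or total variation distance at most $1/2$. Then every estimator has risk at least $c_K(m_0(0)-m_1(0))^2$ under one of them, where $c_K>0$ depends only on $K$. Here the divergence is $n\mathbb E(m_0-m_1)^2(X)/(2\sigma^2)$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

(a) Define $h<1$ by $2L^2h^{2\beta}=L^2\wedge R_n(\beta,L)$. The definition of $R_n$ gives $n\varphi(h)L^2h^{2\beta}\le1$. Take $m_0=0$ and $m_1(x)=cLh^\beta\chi(\|x\|^2/h^2)$. Every derivative of $\chi(\|\cdot\|^2)$ is bounded, so $m_1\in\mathcal F(\beta,L)$ for small $c$, by scaling. The divergence is at most $c^2/(2\sigma^2)$.

(b) Identify $\mathbb H$ with $\mathbb L^2(0,\infty)$ and place the design on Wiener's spiral, by setting $X'=\mathbf 1_{[0,\|X\|^2]}$. Then $\|X'\|=\|X\|$. Define $h$ by $2h^2=1\wedge R_n(1,1)$, so that $n\varphi(h)h^2\le1$. Take $m_0=0$ and
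$$m_1(x)=C_m\big(h-\langle x,\mathbf 1_{[0,h^2]}\rangle/h\big).$$
This affine function belongs to $\mathcal F(\beta,L)$ for all $\beta>1$, and $m_1(0)=C_mh$. Also $0\le m_1(X')\le C_mh\mathbf 1_{\{\|X\|\le h\}}$, so the divergence is bounded.

(c) Constants may depend on all fixed parameters. Let $b=1/2+1/\alpha$ and $X=\sum_ii^{-b}(1+\zeta_i)e_i$, with independent standard Gaussian $\zeta_i$.

We first check $H_{X,L}$. The proof of (10) applies to the law of $X$ itself and gives $\Psi(t)\ge ct^{-\alpha}$. Conversely, the event $\{|1+\zeta_i|\le(i/D)^b\text{ for all }i\le D\}$ has probability at least $\prod_{i\le D}c(i/D)^b\ge e^{-CD}$. On it, the first $D$ coordinates have norm at most $D^{-1/\alpha}$. The remaining ones have norm at most $CD^{-1/\alpha}$ with probability at least $1/2$, by Markov's inequality. Thus $\Psi(t)\le Ct^{-\alpha}$.

Now put
$$D=\lceil\ln^2n\rceil,\qquad\mu=\sum_{i>D}i^{-b}e_i,\qquad r=\|\mu\|,\qquad w=4D^{-b}\sqrt{\ln n}.$$
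Then $r\asymp(\ln n)^{-2/\alpha}$ and $w\asymp r/\sqrt{\ln n}$. Let $U(x)=\langle x,\mu\rangle/r-r$. The variable $U(X)$ is centred Gaussian with variance at most $D^{-2b}$, so $\mathbb P(|U(X)|>w/2)\le2n^{-2}$. Take
$$m_1=cU^j,\qquad m_0=cU^j\chi(U/w),\qquad L_n=w^{j-\beta_0},$$
with $c$ small and $n$ large.

The polynomial $m_1$ has degree $j<\beta_1$, so it lies in $\mathcal F(\beta_1,L_n)$. The function $m_0$ vanishes near $0$, because $|U(0)|=r>w$, and it lies in $\mathcal F(\beta_0,L_n)$ by scaling. The two functions agree at all sample points with probability at least $1-2/n$. So every estimator has risk at least $cr^{2j}$ under one of them. Finally, the larger of the two normalisations is the one with $i=0$, and
$$\frac{r^{2j}}{L_n^2(\ln n)^{-2\beta_0/\alpha}}=\Big(\frac rw\Big)^{2(j-\beta_0)}\big(r(\ln n)^{1/\alpha}\big)^{2\beta_0}\asymp(\ln n)^{j-\beta_0-2\beta_0/\alpha}.\qquad∎$$

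### 4.5. Proof of Proposition 2

Constants may now depend on the design.

Under $H_{X,L}$, take $h=A(\ln n)^{-1/\alpha}$, with $A$ so large that $n\varphi(h)\ge\sqrt n$. The factors $G$ in (7) and (8) are bounded by a power of $\ln n$, uniformly over $L\ge(\ln n)^{-a}$. The second terms in braces are therefore negligible. Conversely, $n\varphi(h)\le1$ for $h\le c(\ln n)^{-1/\alpha}$, so Theorem 2(a) gives the matching lower bounds.

Under $H_{X,M}$, put $z_n=1+u_n^{2-\alpha}$ and $h_\pm=\exp(-u_n\pm Az_n)$. We have $z_n=o(u_n)$ and $z_nu_n^{\alpha-1}\ge u_n$. For $A$ large, the mean value theorem gives $n\varphi(h_+)\ge e^{(2\beta+1)u_n}$ and $n\varphi(h_-)\le1$. Also $G_{\lfloor\beta\rfloor}(h_+^\beta)\ln n$ is bounded by a power of $u_n$. By (8) and Theorem 2(a), both risks lie between $ch_-^{2\beta}$ and $Ch_+^{2\beta}$.

Under $H_{X,F}$ we have $\varphi(h)\asymp h^d$. It suffices to show that $G_k$ can be replaced by a constant in Proposition 1(ii), and hence in Theorem 1. In Step 3 of Section 4.2, take $D=d$ and let $\pi$ be the Dirac mass at $0$. Almost surely $V$ contains the support, so the sum in (4) vanishes.

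Let $a_j$ and $\lambda_j$ be the mean and variance of the $j$-th non-constant coordinate under $\nu$. Expanding $g$ in the orthonormal polynomials of Section 4.6 and using (13), we get
$$|g(0)|\le C\big(1+\max_j|a_j|/\sqrt{\lambda_j}\big)^k\|g\|_2.$$
The ratios $a_j/\sqrt{\lambda_j}$ are continuous in $s\ge0$. They tend to $0$ as $s\to\infty$: the marginal densities are bounded, and are continuous and positive at $0$, so $\sqrt s\,x_j$ converges with its moments to $\mathcal N(0,1/2)$. Hence $|W|\le C/\sqrt N$ on the event in (11), and $N=\lceil C_3/(\delta\wedge1)^2\rceil$ suffices. ∎

### 4.6. Proof of Lemma 4

• **Step 1. Integration by parts in one variable.** Let $\xi$ have a log-concave density $w$, with mean $0$ and variance $1$. Then $w\le1$ and $w(0)\ge1/8$ (Lovász and Vempala, 2007, Lemma 5.5), and Lemma 1 bounds the moments of $\xi$.

Let $q_i$ be the orthonormal polynomial of degree $i\le k$ for this law, with $q_0=1$. By Chebyshev's inequality, the set $\{y:|y|\le2,\ |q_i(y)|\le2\}$ has probability at least $1/2$, hence Lebesgue measure at least $1/2$. It contains $k+1$ points at mutual distances at least $1/(4k+4)$. By Lagrange interpolation, the coefficients of $q_i$ are bounded by a constant depending only on $k$.

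Let $i\ge1$, and let $F$ be a $C^i$ function whose derivatives have polynomial growth. Write Taylor's formula at $0$ with integral remainder of order $i$. The polynomial part is orthogonal to $q_i$, so Fubini's theorem gives
$$\mathbb E[F(\xi)q_i(\xi)]=\frac1{i!}\mathbb E[F^{(i)}(\xi)\tau_i(\xi)],\qquad \tau_i(y)=\frac{i}{w(y)}\int_0^{\pm\infty}t^{i-1}q_i(y+t)w(y+t)\,dt, \tag{12}$$
where the sign is that of $y$.

When $y$ and $t$ have the same sign, log-concavity gives $w(y+t)\le w(y)w(t)/w(0)\le8w(y)w(t)$. So the integral in (12) vanishes wherever $w(y)=0$, and
$$|q_i(y)|+|\tau_i(y)|\le C(1+|y|)^i. \tag{13}$$
We put $\tau_0=1$.

• **Step 2. The projection in finitely many variables.** In the rest of the proof $X$ has law $\nu$. Write $X=a+\sum_j\sqrt{\lambda_j}\,\xi_je_j$, where the sum runs over the non-constant coordinates and the $\xi_j$ are independent, standardised and log-concave. Then $\|a\|^2+\sum_j\lambda_j=\rho^2$. Let $X^J=a+\sum_{j\le J}\sqrt{\lambda_j}\,\xi_je_j$, and note that $\|X^J\|\le\|X\|+\rho$.

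Let $T$ be the Taylor polynomial of $m$ at $0$ of degree $k\wedge\ell$, and let $f=m-T$. For $l\le k\wedge\ell$, Assumption $(H_m)$ gives
$$\|D^lf(x)\|\le\begin{cases}L\|x\|^{\beta-l}&\text{if }\beta\le k+1,\\ C\big(\|x\|^{k+1-l}+\|x\|^{\beta-l}\big)&\text{otherwise.}\end{cases}$$
If $\beta=k$, then $D^{k-1}f$ is $L$-Lipschitz. In that case $D^kf$ denotes the $k$-th derivative along $a+\mathrm{span}(e_1,\dots,e_J)$, which exists almost everywhere on this space and has norm at most $L$. In all cases, Lemma 1 applied to $\|x\|^2$ yields
$$\big(\mathbb E\|D^lf(X^J)\|^4\big)^{1/4}\le Cb_k(\rho)\rho^{-l},\qquad0\le l\le k. \tag{14}$$

Write $f(X^J)=F(\xi)$ with $\xi=(\xi_1,\dots,\xi_J)$, and let $q_{j,i}$ and $\tau_{j,i}$ be the functions of Step 1 for $\xi_j$. For $x\in\mathbb H$, put $y_j=\langle x-a,e_j\rangle/\sqrt{\lambda_j}$. The orthogonal projection of $F$ onto the polynomials of degree at most $k$ in $J$ variables is
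$$p_J(x)=\sum_{\gamma\in\mathbb N^J,\ |\gamma|\le k}\mathbb E\Big[F(\xi)\prod_jq_{j,\gamma_j}(\xi_j)\Big]\prod_jq_{j,\gamma_j}(y_j).$$
Applying (12) in each variable gives
$$p_J(x)=\mathbb E\sum_{|\gamma|\le k}\frac{\partial^\gamma F(\xi)}{\gamma!}\prod_jc_{j,\gamma_j},\qquad c_{j,i}=\tau_{j,i}(\xi_j)\,q_{j,i}(y_j). \tag{15}$$
When $\beta=k$, this follows by mollifying $F$ and using dominated convergence. We have $c_{j,0}=1$ and, by (13), $|c_{j,i}|\le B_j^i$ with $B_j=C(1+|\xi_j|)(1+|y_j|)$.

• **Step 3. A dimension-free bound.** Bounding (15) term by term would cost a power of $J$. Instead we write it as an average of Taylor polynomials. Given $\xi$, draw independent angles $\vartheta_j\in[0,2\pi]$ with densities
$$\frac1{2\pi}\Big(1+2\sum_{i=1}^k\frac{c_{j,i}}{(3B_j)^i}\cos(i\vartheta)\Big).$$
These are nonnegative because $2\sum_{i\ge1}3^{-i}=1$. The complex variables $Z_j=3B_je^{\sqrt{-1}\,\vartheta_j}$ satisfy $\mathbb E[Z_j^i\mid\xi]=c_{j,i}$ for $0\le i\le k$.

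Put $\mathbf Z=\sum_{j\le J}\sqrt{\lambda_j}Z_je_j$, and extend the derivatives by complex multilinearity. Conditional independence and the multinomial formula turn (15) into
$$p_J(x)=\sum_{l=0}^k\frac1{l!}\,\mathbb E\,D^lf(X^J)[\mathbf Z,\dots,\mathbf Z].$$
Splitting $\mathbf Z$ into real and imaginary parts bounds the $l$-th integrand by $2^l\|D^lf(X^J)\|\,\|\mathbf Z\|^l$. Since $\|\mathbf Z\|^2=9\sum_j\lambda_jB_j^2$, Minkowski's inequality gives, for $1\le l\le k$,
$$\big(\mathbb E\|\mathbf Z\|^{2l}\big)^{1/l}\le C\sum_{j\le J}\lambda_j(1+|y_j|)^2\le C(\rho+\|x\|)^2.$$
By the Cauchy–Schwarz inequality and (14), uniformly in $J$,
$$|p_J(x)|\le Cb_k(\rho)\big(1+\|x\|/\rho\big)^k. \tag{16}$$

• **Step 4. Passage to the limit.** Since $k\le\beta$ and $\rho\le96c_0$, we have $b_k(\rho)\le C\rho^k$. Hence $|p_J(x)|\le C(1+\|x\|)^k$, and the same bound holds for $T$. Markov's polynomial inequality, applied on segments of length $2$, then bounds the gradients of $p_J$ and $T$ by $C(1+\|x\|)^k$.

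The $p_J$ are thus uniformly bounded and equicontinuous on balls. As $\mathbb H$ is separable, a subsequence converges pointwise to a polynomial $p_\infty$ of degree at most $k$, which satisfies (16) and the same Lipschitz bound. If there are finitely many $\xi_j$, we simply take the last $p_J$.

For any polynomial $g$ of degree at most $k$, we have $\mathbb E[(f(X^J)-p_J(X))\,g(X^J)]=0$. By dominated convergence, $f-p_\infty$ is orthogonal to $g$ in $L^2(\nu)$. Set $p=T+p_\infty$, so that $u=f-p_\infty$. Since $f(0)=0$, the bounds on $|u(0)|$ and $\|u\|_4$ follow from (14), (16) and Lemma 1. ∎
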